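# Sobolev Approximation of Antisymmetric Functions, Determinant Counts, and Orders of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural wave functions for $n$ fermions in dimension $d\ge2$ are usually sums of $K$ backflow determinants. For $d\le 3$, two determinants are known to be dense in $H^1$ and $H^2$, which leaves open what further determinants provide. We show that they set the order of convergence. On the torus, $K$ determinants with orbitals of degree $D$ approximate every smooth antisymmetric function with error $O(D^{-\alpha})$, where $\alpha=\lambda_d^{-1}\log K-O(\log\log K)$ does not depend on $n$. Once $n\ge C_d\log K$, the leading term is optimal. It remains optimal with Pfaffians and hidden fermions, and when the target is the ground state of a generic smooth pair potential. We also show that the number of determinants required for density in $H^r$ is $e^{\lambda_dr}r^{O(1)}$ when $n\ge C_dr$. The constant $\lambda_d$ is determined by the degrees of the minimal generators of the antisymmetric polynomials over the symmetric ones. In the plane, the optimal order is $2\log_2K+O(\log\log K)$.

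## 1 Introduction

Deep learning has become one of the most accurate tools for the many-electron Schrödinger equation (Luo and Clark, 2019; Pfau et al., 2020; Hermann et al., 2020). The function to be learned changes sign when two particles are exchanged. Most architectures enforce this in the same way: a permutation equivariant network fills $K$ matrices, and the output is the sum of their determinants. Some variants use Pfaffians (Kim et al., 2024), or add rows and columns for hidden fermions (Robledo Moreno et al., 2022).

What is gained by taking $K$ large? Universal approximation theorems do not answer this. Hutter (2020) suggested that several determinants help only because the network has limited capacity. Carleo and Rossi (2026) proved that one complex determinant can already reach the exact energy. They interpreted further determinants and Pfaffians as an aid to conditioning, and left approximation rates open.

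In this paper, we determine how the order of convergence depends on $K$. It is logarithmic in $K$, with a constant that we identify. In the plane, each doubling of $K$ asymptotically buys two orders of convergence for the wave function and four for the energy.

Our starting point is the work of Ganguly, Tran and Sarkar (2024). They treat antisymmetric polynomials as a module over symmetric ones and identify its minimal generators with harmonic polynomials. We apply this description locally, to clusters of nearby particles. The generators of low degree then measure, up to a polynomial factor, both how many determinants suffice and how many are necessary.

### 1.1 Background

Throughout, $n,d\ge2$, $[n]=\{1,\dots,n\}$, and $\Omega=\mathbb R^d/\mathbb Z^d$. For $x=(x_1,\dots,x_n)\in\Omega^n$ and $\sigma\in\mathcal S_n$, write $\sigma.x=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. A function $\psi$ is *antisymmetric* if $\psi(\sigma.x)=\operatorname{sgn}(\sigma)\psi(x)$. Smooth means $C^\infty$.

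**Definition 1 (Backflow determinant).** An *orbital* is a smooth map $\phi:\Omega^n\to\mathbb C^n$ with $\phi_i(\sigma.x)=\phi_{\sigma(i)}(x)$. A *backflow determinant* is the determinant of a matrix whose $n$ columns are orbitals.

**Definition 2 (Pfaffian block).** Let $n'\ge0$ with $n+n'$ even, and let $\mathcal S_n$ fix the indices larger than $n$. A *Pfaffian block* is a function $\operatorname{Pf}A(x)$, where $A$ is a smooth complex skew-symmetric matrix of size $n+n'$ with $A_{ij}(\sigma.x)=A_{\sigma(i)\sigma(j)}(x)$.

Since $\det\Phi=\pm\operatorname{Pf}\begin{pmatrix}0&\Phi\\-\Phi^T&0\end{pmatrix}$, blocks include backflow determinants with any number of hidden fermions. A smooth symmetric Jastrow factor is absorbed by two more hidden indices.

**Definition 3 (Degree and determinant count).** A function has *degree at most $D$* if its Fourier coefficients vanish outside $[-D,D]^{dn}$. Let $\mathcal B_{K,D}$ be the set of sums of $K$ backflow determinants whose entries have degree at most $D$. Let $K_n(r)$ be the least $K$ such that sums of $K$ backflow determinants are dense in the antisymmetric part of the Sobolev space $H^r(\Omega^n)$.

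Hutter (2020) represents every antisymmetric function by one determinant with discontinuous entries. Ye et al. (2024) use $dn+1$ determinants with continuous entries, and Fu (2026) gives related results on uniform approximation. Dym, Lu and Mizrachi (2025) prove rates for Lipschitz targets with models that use no determinants. The lower bound of Zweig and Bruna (2022) concerns determinants without backflow. The result closest to ours is the following.

**Theorem 4 (Carleo and Rossi, 2026).** *Let $d\le3$. The products of one fixed complex Slater determinant with smooth, compactly supported symmetric functions are dense in the antisymmetric part of $H^1(\mathbb R^{dn})$. In $H^2(\mathbb R^{dn})$, one fixed determinant suffices for $d\le 2$, and two suffice for $d=3$.*

Huang, Landsberg and Lu (2021) introduced dimension counting for sums of backflow determinants, in the setting of exact polynomial representation. We borrow that idea but do not use their bound. The number $n^{3n-3}$ in their arXiv version cannot hold as stated: for large $n$ it exceeds the generator bound of Ganguly et al., and the generators can be taken to be determinants (Lemma 17).

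For the algebraic input, consider real polynomials in $z_1,\dots,z_s\in\mathbb R^d$, with the inner product $\langle f,g\rangle=f(\partial)g(0)$. Let $M_s$ be the antisymmetric polynomials, $P_s$ the symmetric ones, and $P_s^+$ the symmetric ones that vanish at $0$. Let $\mathcal H_s$ consist of the elements of $M_s$ orthogonal to the ideal generated by $P_s^+$.

**Theorem 5 (Ganguly et al., 2024, Appendix B, following Wallach).** *The space $\mathcal H_s$ is graded and finite dimensional, and $M_s=P_s^+M_s\oplus\mathcal H_s$. A homogeneous basis of $\mathcal H_s$ is a generating set of minimum size for the $P_s$-module $M_s$.*

By Lemma 17, there is also a generating set $\Gamma_s$ with the same degrees that consists of monomial determinants $\det(z_i^{a_j})$. In particular, $\Gamma_1=\{1\}$, and $\Gamma_2$ consists of the $d$ coordinates of $z_2-z_1$.

**Definition 6 (Weights and the exponent $\lambda_d$).** The *weight* of $\gamma\in\Gamma_s$ is
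$$w(\gamma)=\deg\gamma+\tfrac d2(s-1).$$
For $s\ge2$, let $\lambda(s,d)$ be the solution $\lambda$ of $\sum_{\gamma\in\Gamma_s}e^{-\lambda w(\gamma)}=1$, and set
$$\lambda_d=\max_{s\ge2}\lambda(s,d).$$

The maximum exists and is positive by Lemma 18. The weight records an $L^2$ size. The configurations where $s$ given particles lie within distance $\delta$ of each other have volume of order $\delta^{d(s-1)}$, and $\gamma$ has size $\delta^{\deg\gamma}$ in coordinates centered on the cluster.

### 1.2 Our contributions

Our results fall into two groups.

(I) **Approximation.** For every $n$, about $\alpha^2e^{\lambda_d\alpha}$ backflow determinants approximate every smooth antisymmetric function to order $\alpha-2$ in the degree of the orbitals (Theorem 7).

(II) **Matching lower bounds.** For $n\ge C_dr$, sums of at most $r^{-C_d}e^{\lambda_dr}$ Pfaffian blocks are not dense in $H^r$, and their order of convergence is at most $r$. This holds for the ground states of an open dense set of smooth pair potentials with a nondegenerate ground state (Theorem 10).

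Together they give the order $\lambda_d^{-1}\log K+O(\log\log K)$ and the count $K_n(r)=e^{\lambda_dr}r^{O(1)}$ (Corollary 11). We also prove that $\lambda_2=\frac12\log2$ (Proposition 15). The $H^r$ lower bound allows arbitrary smooth entries, so it applies to smooth networks of every width and depth.

Theorem 4 covers $r=1,2$, with smaller counts than our general upper bound. We cover every $r$, obtain rates, and prove optimality as $r$ or $K$ grows. Our exponents are independent of $n$, but we do not track how the prefactors depend on $n$. Our pair potentials are general smooth functions of two positions; we make no claim about the Coulomb potential or about training.

### 1.3 Structure of the paper

Section 2 constructs the approximations. Section 3 proves the lower bounds, evaluates $\lambda_2$, and ends with a summary in Table 2. Appendix A contains the necessary algebra, and Appendix B treats ground states.

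## 2 Approximation by backflow determinants

The construction applies to real and complex targets. For real targets it produces real orbitals.

### 2.1 Notation

We abbreviate $\lambda=\lambda_d$. Definition 6 gives
$$\sum_{\gamma\in\Gamma_s}e^{-\lambda w(\gamma)}\le1\qquad\text{for all }s\ge1.\tag{1}$$
Let $\Pi_N$ be Fourier truncation to degree $N$. It commutes with permutations of the particles. If $\Psi$ has degree at most $N$, then for $r\ge0$,
$$\|\Psi-\psi\|_{H^r}\le CN^r\|\Psi-\psi\|_{L^2}+\|\psi-\Pi_N\psi\|_{H^r}.\tag{2}$$
For smooth $\psi$, the last term decays faster than every power of $N$. Constants in error estimates may depend on the target and on all fixed parameters, but never on the degrees $D,N$ or the mesh size $\delta$.

### 2.2 Approximation via local module generators

**Theorem 7 (Upper bound).** *Let $\alpha\ge1$ and $K\ge\lceil2\alpha^2\rceil e^{\lambda\alpha}$. For every $n$ and every smooth antisymmetric $\psi$, there are $\Psi_D\in\mathcal B_{K,D}$ such that, for each $r\ge0$,*
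$$\|\Psi_D-\psi\|_{H^r}=O(D^{\,r+2-\alpha}).$$

We expand $\psi$ on the cells of a grid. Grids were used for antisymmetric approximation by Han et al. (2022), and shifting them to avoid cell boundaries is a standard device. The first lemma bounds the number of terms needed on one product of cells.

**Lemma 8.** *Partition $[n]$ into clusters $B_1,\dots,B_b$. Call a tuple $\gamma\in\prod_c\Gamma_{|B_c|}$ light if $\sum_cw(\gamma_c)<\alpha$. There are at most $e^{\lambda\alpha}$ light tuples. Every polynomial $P$ of degree less than $\alpha-\frac d2(n-b)$ that is antisymmetric within each cluster can be written as*
$$P(z)=\sum_{\gamma\text{ light}}g_\gamma(z)\prod_{c=1}^b\gamma_c(z_{B_c}).\tag{3}$$
*Here the $g_\gamma$ are polynomials of degree less than $\alpha$, symmetric within each cluster, and linear in $P$.*

**Proof.** By (1), the number of light tuples is at most
$$\sum_\gamma e^{\lambda(\alpha-\sum_cw(\gamma_c))}\le e^{\lambda\alpha}.$$
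The products $\prod_c\gamma_c$ are homogeneous and generate $\bigotimes_cM_{|B_c|}$ over $\bigotimes_cP_{|B_c|}$. Only products of degree at most $\deg P$ are needed. These are light because $\sum_c(|B_c|-1)=n-b$. To obtain linearity, choose the expansions on a basis. ∎

Now put $\tau=1/\alpha$ and $L=\lceil2\alpha^2\rceil$, and let $1/\delta$ be a large integer. For $l\in[L]$, let $G_l=\delta(\mathbb Z+l/L)\subset\mathbb R/\mathbb Z$. Removing the points with a coordinate in $G_l$ cuts $\Omega$ into open cubes, the *$l$-cells*. An *$l$-box* is a product of $n$ such cells.

Choose smooth functions $\beta_l:\mathbb R/\mathbb Z\to[0,1]$ that vanish within distance $\delta^{1+\tau}$ of $G_l$, equal $1$ at distance at least $2\delta^{1+\tau}$, and have $C^k$ norms $O(\delta^{-(1+\tau)k})$. Define the symmetric functions
$$\chi_l(x)=\prod_{i\in[n],\,j\in[d]}\beta_l(x_{ij}),\qquad \rho_l=\prod_{l'<l}(1-\chi_{l'}^n),\qquad\theta_l=\rho_l\chi_l^n.$$

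**Lemma 9.** *The function $1-\sum_l\theta_l$ takes values in $[0,1]$ and vanishes outside a set of measure $O(\delta^{2\alpha})$.*

**Proof.** The function equals $\prod_l(1-\chi_l^n)$. Where it is nonzero, each grid $G_l$ has a coordinate $x_{ij}$ within distance $2\delta^{1+\tau}$. Different grids are at least $\delta/L$ apart, so for small $\delta$ these are $L$ different coordinates. Each is confined to a set of measure $4\delta^\tau$. The total measure is therefore $O(\delta^{\tau L})=O(\delta^{2\alpha})$. ∎

**Proof of Theorem 7.** Fix $l$ and an $l$-box with center $\bar x$, and put $z=x-\bar x$. Group the particles that share a cell into clusters $B_1,\dots,B_b$. Let $P(z)$ consist of the terms of degree less than $\alpha-\frac d2(n-b)$ in the Taylor series of $\psi$ at $\bar x$; there may be none. Permutations within clusters fix $\bar x$, so $P$ is antisymmetric within each cluster. Setting $\psi_l=P$ on every $l$-box defines an antisymmetric function almost everywhere.

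On a box with $b$ clusters, $|\psi-\psi_l|=O(\delta^{\alpha-d(n-b)/2})$. These boxes have total measure $O(\delta^{d(n-b)})$, since $n-b$ particles must fall in cells already occupied by the others. Thus $\|\psi-\psi_l\|_{L^2}=O(\delta^\alpha)$. Together with Lemma 9, this gives
$$\Big\|\psi-\sum_{l=1}^L\theta_l\psi_l\Big\|_{L^2}=O(\delta^\alpha).\tag{4}$$

Next we write $\theta_l\psi_l$ as a sum of $\lfloor e^{\lambda\alpha}\rfloor$ backflow determinants. Fix a total order on the $l$-cells, and call a box *sorted* if its cells occur in weakly increasing order. On a sorted box, list the light tuples. For the $j$-th tuple $\gamma$, form the block diagonal matrix whose blocks are the monomial matrices with determinants $\gamma_c(z_{B_c})$. Multiply every entry by $\chi_l$, and multiply the first column also by $\rho_lg_\gamma$. Call the result $\Phi^{l,j}$, and put $\Phi^{l,j}=0$ if there is no $j$-th tuple. By (3),
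$$\sum_j\det\Phi^{l,j}=\theta_l\psi_l.\tag{5}$$

Every box is a permutation of exactly one sorted box. A permutation that preserves a sorted box acts within its clusters, so it fixes $g_\gamma$ and permutes the rows of $\Phi^{l,j}$. Hence $\Phi^{l,j}$ extends equivariantly to all boxes, and (5) persists by antisymmetry. Since $\chi_l$ vanishes near the boundaries of the boxes, the extension by zero is smooth on $\Omega^n$. The coefficients of $g_\gamma$ are bounded independently of $\delta$ and of the box. Thus every entry has $C^k$ norm $O(\delta^{-(1+\tau)k})$.

Finally, take $1/\delta=\lfloor D^{1/(1+2\tau)}\rfloor$ and apply $\Pi_D$ to all entries. This preserves equivariance. For every $k>dn$, it changes each entry uniformly by
$$O\big(D^{dn-k}\delta^{-(1+\tau)k}\big)=O\big(D^{dn-k\tau/(1+2\tau)}\big).$$
The entries are bounded, so the determinants change by less than any power of $1/D$. Their sum $\Psi_D$ lies in $\mathcal B_{K,D}$, and (4) gives
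$$\|\Psi_D-\psi\|_{L^2}=O(D^{-\alpha^2/(\alpha+2)})=O(D^{2-\alpha}).$$
Inequality (2) with $N=nD$ completes the proof. ∎

## 3 Bounds for the minimum number of determinants

For a real smooth function $W$ on $\Omega^2$ with $W(x,y)=W(y,x)$, consider
$$\mathsf H_W=-\Delta+\sum_{i<j}W(x_i,x_j)$$
on antisymmetric functions. External potentials are a special case. Let $\mathcal W$ be the set of $W$ for which the lowest eigenvalue $E_W$ is simple, and let $\psi_W$ be a real normalized ground state. The set $\mathcal W$ is open in the $C^\infty$ topology. It contains every external potential whose $n$-th and $(n+1)$-st one-particle levels differ.

**Theorem 10 (Lower bound).** *There is a constant $C=C(d)$ with the following property. Let $r\ge C$, $n\ge Cr$ and $K\le r^{-C}e^{\lambda r}$. Then there is an open dense set $\mathcal O$ of real smooth antisymmetric functions such that:*

*(a) For $\psi\in\mathcal O$, there is $c>0$ with $\|\Psi-\psi\|_{H^r}\ge c$ for every sum $\Psi$ of $K$ Pfaffian blocks.*

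*(b) For $\psi\in\mathcal O$, there is $c'>0$ such that, for all large $N$, every such sum of degree at most $N$ satisfies $\|\Psi-\psi\|_{L^2}\ge c'N^{-r}$.*

*(c) The set $\{W\in\mathcal W:\psi_W\in\mathcal O\}$ is open and dense in $\mathcal W$.*

**Corollary 11 (Sharp exponents).** *There is a constant $C=C(d)$ such that:*

*(a) For $r\ge C$ and $n\ge Cr$,*
$$r^{-C}e^{\lambda r}\le K_n(r)\le Cr^2e^{\lambda r}.$$

*(b) Let $K\ge C$, $n\ge C\log K$, and $\alpha_\pm=\lambda^{-1}(\log K\pm C\log\log K)$. For an open dense set of $W\in\mathcal W$, as $D\to\infty$,*
$$D^{-\alpha_+}\lesssim\inf_{\Psi\in\mathcal B_{K,D}}\|\Psi-\psi_W\|_{L^2}\lesssim D^{-\alpha_-},$$
$$D^{-2\alpha_+}\lesssim\inf_{0\ne\Psi\in\mathcal B_{K,D}}\frac{\langle\Psi,\mathsf H_W\Psi\rangle}{\langle\Psi,\Psi\rangle}-E_W\lesssim D^{-2\alpha_-}.$$

*The upper bounds hold for all $n$ and all $W\in\mathcal W$.*

Some lower bound on $n$ is necessary. For $n=2$, every $\psi$ is the determinant with rows $(\psi/2,1)$ and $(-\psi/2,1)$.

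### 3.1 Harmonic derivatives at collisions

Fix $s$ with $\lambda(s,d)=\lambda$. Let $m$ be a positive even integer with $ms\le n$. Divide the first $ms$ particles into $m$ clusters of size $s$, and let $Y\cong(\mathcal S_s)^m$ be the group of permutations within clusters. Let $S\subset\Omega^n$ be the subtorus on which the particles of each cluster coincide. Its codimension is $\nu=dm(s-1)$.

Let $\mathcal I$ be the ideal generated by the $Y$-invariant polynomials in $z_1,\dots,z_n$ that vanish at $0$. It is generated by the sets $P_s^+$ of the clusters and by the coordinates of the remaining particles. For an integer $J$, let $\mathcal H$ be the part of degree $J$ of $\mathcal H_s^{\otimes m}$, with one factor for each cluster. Every $h\in\mathcal H$ is antisymmetric under $Y$ and orthogonal to $\mathcal I$.

**Lemma 12.** *One can choose $J=J(m)$ so that $\kappa_m=J+\nu/2$ satisfies*
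$$\kappa_m=\bar wm+O(1),\qquad\dim\mathcal H\ge c\,m^{-|\Gamma_s|/2}e^{\lambda\kappa_m}.$$
*Here $\bar w>0$, $c>0$ and the implied constant depend only on $d$.*

**Proof.** By the choice of $s$, the numbers $\pi_\gamma=e^{-\lambda w(\gamma)}$ form a probability vector on $\Gamma_s$. Choose nonnegative integers $m_\gamma$ with sum $m$ and $|m_\gamma-m\pi_\gamma|\le1$. Put $J=\sum m_\gamma\deg\gamma$. Then $\kappa_m=\sum m_\gamma w(\gamma)$, which gives the first claim with $\bar w=\sum\pi_\gamma w(\gamma)$.

The dimension of $\mathcal H$ is the number of sequences in $\Gamma_s^m$ of total degree $J$. Stirling's formula therefore gives
$$\dim\mathcal H\ge\frac{m!}{\prod_\gamma m_\gamma!}\ge c\,m^{-|\Gamma_s|/2}\prod_\gamma\pi_\gamma^{-m_\gamma}=c\,m^{-|\Gamma_s|/2}e^{\lambda\kappa_m}.\qquad∎$$

For $p\in S$ and a smooth function $f$, define $T_pf\in\mathcal H^*\otimes\mathbb C$ by
$$(T_pf)(h)=h(\partial)f(p).$$
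It depends only on the Taylor polynomial of $f$ at $p$ of degree $J$, taken modulo $\mathcal I$. Although $\mathcal H$ is exponentially large, one block reaches only a small part of its dual.

**Lemma 13.** *Let $q=\binom{s-1+d}{d}$. There is a closed algebraic cone $\Sigma\subset\mathcal H^*\otimes\mathbb C$ of dimension at most $K(mq)^2$ that contains $T_p\Psi$ for every $p\in S$ and every sum $\Psi$ of $K$ Pfaffian blocks.*

**Proof.** Consider one block $\operatorname{Pf}A$. Replace its entries by their Taylor polynomials of degree $J$ in $z=x-p$. This preserves $T_p\operatorname{Pf}A$ and the equivariance under $Y$. Call the first $ms$ indices *active*, and all others, including the hidden ones, *passive*.

The entry $A_{ij}$ is invariant under the elements of $Y$ that fix $i$ and $j$. By Lemma 19, it is congruent modulo $\mathcal I$ to a polynomial $f(z_i,z_j)$ of degree less than $s$ in each argument, where passive arguments are omitted. Since $\mathcal I$ is stable under $Y$, the same $f$ serves for the whole orbit of $(i,j)$. If $i$ and $j$ lie in the same cluster, the relation $A_{ji}=-A_{ij}$ lets us replace $f$ by its skew-symmetric part.

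Let $U(z)$ be the $mq\times ms$ matrix with one group of $q$ rows for each cluster. Its $i$-th column lists the monomials in $z_i$ of degree less than $s$ in the rows of the cluster of $i$, and is zero elsewhere. We have shown that
$$A\equiv\begin{pmatrix}U^TB_1U&U^TB_2\\-B_2^TU&B_3\end{pmatrix}\pmod{\mathcal I},$$
where $B_1,B_2,B_3$ are constant and $B_1,B_3$ are skew-symmetric. If $B_3$ is invertible, the Pfaffian of the right side is
$$\operatorname{Pf}(B_3)\,\operatorname{Pf}\big(U^T(B_1+B_2B_3^{-1}B_2^T)U\big).$$
Over $\mathbb C$ the scalar can be absorbed, so this equals $\operatorname{Pf}(U^TBU)$ for a constant skew-symmetric matrix $B$ of size $mq$. Since $m$ is even, $B_3$ has even size and is a limit of invertible skew-symmetric matrices.

Thus $T_p\Psi$ lies in the Zariski closure $\Sigma$ of the image of
$$(B^{(1)},\dots,B^{(K)})\longmapsto\Big(h\mapsto\sum_{k=1}^K h(\partial)\operatorname{Pf}(U^TB^{(k)}U)\big|_{z=0}\Big).$$
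This is a homogeneous polynomial map of positive degree in fewer than $K(mq)^2$ variables. It does not depend on $p$ or on the numbers of hidden indices. ∎

**Lemma 14.** *If $r>\kappa_m$, then $\int_S|T_pf|^2\,dp\le C\|f\|_{H^r}^2$ for all smooth $f$.*

**Proof.** Fix $h$ in a basis of $\mathcal H$. On restriction to $S$, two frequencies $k\in(\mathbb Z^d)^n$ merge exactly when they have the same sum over each cluster and agree on the remaining particles. Within one such class, $k$ is determined by $\nu$ of its integer coordinates. By Cauchy–Schwarz, the squared modulus of the corresponding Fourier coefficient of $h(\partial)f|_S$ is at most
$$C\sum_{k'\in\mathbb Z^\nu}(1+|k'|)^{2J-2r}\sum_{k\text{ in the class}}(1+|k|)^{2r}|\hat f(k)|^2.$$
The first sum is finite because $2r-2J>\nu$. Summing over the classes proves the lemma. ∎

### 3.2 Proofs of the lower bound and the sharp exponents

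**Proof of Theorem 10.** Let $m$ be the largest even integer with $\kappa_m<r$. By Lemma 12, $m$ is comparable to $r$ and $\kappa_m\ge r-O(1)$. For large $C(d)$, the hypotheses then give $ms\le n$ and $K(mq)^2<\dim\mathcal H$. Hence $\Sigma$ is a proper cone, and some nonzero homogeneous polynomial vanishes on it. Taking the real or imaginary parts of its coefficients gives a nonzero real homogeneous polynomial $Q$ that vanishes at the real points of $\Sigma$.

Fix $p_0\in S$ whose stabilizer in $\mathcal S_n$ is exactly $Y$. Write $T=T_{p_0}$ and set
$$\mathcal O=\{\psi:Q(T\psi)\ne0\}.$$
Let $\operatorname{Alt}f(x)=\frac1{n!}\sum_\sigma\operatorname{sgn}(\sigma)f(\sigma.x)$. If $f$ is supported sufficiently near $p_0$, then
$$h(\partial)(\operatorname{Alt}f)(p_0)=\frac{|Y|}{n!}\,h(\partial)f(p_0)\qquad(h\in\mathcal H).\tag{6}$$
So no nonzero $h$ annihilates the range of $T$ on real antisymmetric functions. Therefore $T$ maps these functions onto $\mathcal H^*$, and $\mathcal O$ is open and dense.

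Let $\psi\in\mathcal O$. By continuity, $T_p\psi$ stays a positive distance from $\Sigma$ for $p$ near $p_0$. Lemmas 13 and 14 give
$$C\|\Psi-\psi\|_{H^r}^2\ge\int_S\operatorname{dist}(T_p\psi,\Sigma)^2\,dp>0.$$
The integral does not depend on $\Psi$, which proves (a). Part (b) follows from (a) and (2). Part (c) is proved in Appendix B. ∎

**Proof of Corollary 11.** For (a), use Theorem 10(a) for the lower bound. For the upper bound, use Theorem 7 with $\alpha=r+3$ and the density of smooth antisymmetric functions.

For (b), let $C_0$ be the constant of Theorem 10, and put
$$\alpha=\frac{\log K-3\log\log K}{\lambda},\qquad r=\frac{\log K+(C_0+1)\log\log K}{\lambda}.$$
For large $K$, we have $\lceil2\alpha^2\rceil e^{\lambda\alpha}\le K\le r^{-C_0}e^{\lambda r}$. Theorem 7 and Theorem 10(b),(c), with $N=nD$, give the $L^2$ bounds.

For the energy, note that
$$\langle\Psi,(\mathsf H_W-E_W)\Psi\rangle=\langle\Psi-\psi_W,(\mathsf H_W-E_W)(\Psi-\psi_W)\rangle\le C\|\Psi-\psi_W\|_{H^1}^2.$$
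For $\Psi=\Psi_D$ this is $O(D^{6-2\alpha})$, while $\|\Psi_D\|_{L^2}\to1$. Conversely, the excess energy of any $\Psi\neq0$ is at least the spectral gap times
$$1-\frac{|\langle\Psi,\psi_W\rangle|^2}{\|\Psi\|_{L^2}^2}=\min_{a\in\mathbb C}\|a\Psi-\psi_W\|_{L^2}^2.$$
The set $\mathcal B_{K,D}$ is closed under scalar multiplication, so the $L^2$ lower bound applies. ∎

### 3.3 The exponent in the case $d=2$

**Proposition 15.** $\lambda_2=\frac12\log2$.

**Proof.** Let $A_s(t)=\sum_{\gamma\in\Gamma_s}t^{\deg\gamma}$ and fix $t=2^{-1/2}$. Since $tA_2(t)=2t^2=1$, we have $\lambda(2,2)=\frac12\log 2$. It remains to prove that $t^{s-1}A_s(t)\le1$ for every $s$.

Haiman (2002) proved that the bigraded Hilbert series of $\mathcal H_s$ for $d=2$ is the $q,t$-Catalan polynomial. The recursion of Garsia and Haglund (2002) for this polynomial, with both parameters equal to $t$, reads $A_s=\sum_{k=1}^sF_{s,k}$, where $F_{s,s}=t^{\binom s2}$ and, for $k<s$,
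$$F_{s,k}=t^{\,s-k+\binom k2}\sum_{j=1}^{s-k}F_{s-k,j}\prod_{i=1}^{k-1}\frac{1-t^{j+i}}{1-t^i}.$$
It gives Table 1, which proves the claim for $s\le5$.

Let $s\ge6$. By induction, $t^{s-k}A_{s-k}(t)\le t$ for $1\le k<s$. The recursion and Euler's identity then give
$$A_s(t)\le t^{\binom s2}+t\sum_{k\ge1}\frac{t^{\binom k2}}{\prod_{i=1}^{k-1}(1-t^i)}=t^{\binom s2}+t\prod_{j\ge1}(1+t^j).$$
The first eight factors have product less than $6.64$. The rest have product at most $\exp(t^9/(1-t))<1.17$. Hence $A_s(t)<0.01+5.5<2^{5/2}\le t^{1-s}$. ∎

**Remark 16.** Pairs are not the extremal clusters when $d=3$. The space $\mathcal H_3$ then contains the three quadratic determinants with columns $1,z^{(a)},z^{(b)}$, where $a<b$. It also contains the span of the cubics $\prod_{i<j}y\cdot(z_i-z_j)$, $y\in\mathbb R^3$, which has dimension ten. At the pair threshold $t=e^{-\lambda(2,3)}=3^{-2/5}$, these contribute $3t^5+10t^6=(3+10t)/9>1$. Thus $\lambda(3,3)>\lambda(2,3)$. For $d\ge3$, Lemma 18 reduces $\lambda_d$ to a finite computation, which we have not carried out.

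| $s$ | $A_s(t)$ | $t^{s-1}A_s(t)$ at $t=2^{-1/2}$ |
|---|---|---|
| 2 | $2t$ | $1$ |
| 3 | $t^2+4t^3$ | $0.957\ldots$ |
| 4 | $3t^4+4t^5+7t^6$ | $0.824\ldots$ |
| 5 | $3t^6+8t^7+12t^8+8t^9+11t^{10}$ | $0.632\ldots$ |

*Table 1: Degrees of the minimal generators for $d=2$.*

| Quantity | Any $d\ge2$ | $d=2$ |
|---|---|---|
| $L^2$ order with $K$ determinants | $\lambda_d^{-1}\log K$ | $2\log_2K$ |
| Energy order with $K$ determinants | $2\lambda_d^{-1}\log K$ | $4\log_2K$ |
| Determinants for density in $H^r$ | $e^{\lambda_dr}r^{O(1)}$ | $2^{r/2}r^{O(1)}$ |

*Table 2: Summary of results. The first two rows hold up to $O(\log\log K)$ for $n\ge C_d\log K$. The last holds for $n\ge C_dr$.*

## Appendix A. Necessary background from invariant theory

**Lemma 17.** *The module $M_s$ has a generating set $\Gamma_s$ of monomial determinants whose degrees are those of a homogeneous basis of $\mathcal H_s$.*

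**Proof.** Monomial determinants are homogeneous and span $M_s$. Choose some whose classes form a basis of the graded space $M_s/P_s^+M_s\cong\mathcal H_s$. A homogeneous element of $M_s$ is a linear combination of these, plus symmetric multiples of elements of lower degree. Induction on the degree shows that they generate. ∎

**Lemma 18.** *We have $\lambda(2,d)=\log d/(1+d/2)>0$, and $\lambda(s,d)<\lambda(2,d)$ for all $s$ beyond an explicit bound.*

**Proof.** The set $\Gamma_2$ has $d$ elements, each of weight $1+d/2$. Put $t=e^{-\lambda(2,d)}<1$. Different elements of $\Gamma_s$ have different sets of exponents, so
$$\sum_{\gamma\in\Gamma_s}t^{w(\gamma)}\le t^{d(s-1)/2}\prod_{a\in\mathbb Z_{\ge0}^d}(1+t^{|a|})\le t^{d(s-1)/2}\exp\big((1-t)^{-d}\big).$$
The right side is less than $1$ for large $s$. ∎

**Lemma 19.** *In the notation of Section 3.1, let $F\subset[ms]$. A polynomial invariant under the pointwise stabilizer of $F$ in $Y$ is congruent modulo $\mathcal I$ to a polynomial in $(z_i)_{i\in F}$ of degree less than $s$ in each $z_i$.*

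**Proof.** In characteristic zero, the symmetric polynomials in a set of vectors are generated by the power sums $\sum_iz_i^a$ (Weyl, 1946). The invariants in question are therefore generated by three families: the coordinates of $z_i$ for $i\in F$, the coordinates of $z_i$ for $i>ms$, and the power sums of positive degree over $B\setminus F$ for each cluster $B$. The second family lies in $\mathcal I$. For the third,
$$\sum_{i\in B\setminus F}z_i^a\equiv-\sum_{i\in B\cap F}z_i^a\pmod{\mathcal I}.$$
Finally, for $i\in B$ and $y\in\mathbb R^d$, expanding $\prod_{j\in B}(y\cdot z_i-y\cdot z_j)=0$ shows that $(y\cdot z_i)^s\in\mathcal I$. These powers span the forms of degree $s$ in $z_i$. ∎

## Appendix B. Necessary results on ground states

This appendix proves Theorem 10(c). Openness follows because a simple ground state depends continuously on $W$ in $C^\infty$, up to sign, by elliptic regularity. For density, fix $W_0\in\mathcal W$ and suppose that
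$$Q(T\psi_W)=0\quad\text{for all }W\text{ near }W_0.\tag{7}$$
We first extend (7) to many-body potentials. The tool is the effective potential of a rapidly oscillating field, an idea that goes back to Kapitza's pendulum. We then reach a contradiction by unique continuation, in the manner of Uhlenbeck (1976).

### B.1 Analytic dependence on the potential

Write $\mathsf H_0=-\Delta+V_0$, $E_0$ and $\psi_0$ for the operator, energy and ground state at $W_0$. On antisymmetric functions, let $R$ be the inverse of $\mathsf H_0-E_0$ on $\psi_0^\perp$, extended by $R\psi_0=0$.

Choose a small open ball $O\subset\Omega$ whose closure contains none of the particle positions of $p_0$. For real $f\in C_c^\infty(O)$, put $N_f(x)=\sum_if(x_i)$. Let $\mathcal V_k$ be the space of real polynomials in the $N_f$ of degree at most $k$ and without constant term, and let $\mathcal V=\bigcup_k\mathcal V_k$. We record four facts.

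1. All elements of $\mathcal V$ vanish on one fixed neighborhood of $p_0$.
2. The elements of $\mathcal V_2$ are pair potentials.
3. $\Delta\mathcal V_k\subset\mathcal V_k$, since $\Delta N_f=N_{\Delta f}$ and $\nabla N_f\cdot\nabla N_g=N_{\nabla f\cdot\nabla g}$.
4. $\mathcal V$ contains the symmetrization of each product $f_1(x_1)\cdots f_n(x_n)$. Indeed, a sum over distinct indices differs from the product of the $N_{f_j}$ by similar sums with fewer factors.

Let $\|V\|_*$ be the norm of multiplication by $V$ as a map $H^1\to H^{-1}$. Then $\|V\|_*\le\|V\|_\infty$, and integration by parts gives $\|\Delta u\|_*\le\|\nabla u\|_\infty$.

We use the perturbation theory of a simple eigenvalue under small form perturbations (Kato, 1976, Chapter VII). There is a ball $\mathcal U=\{V\in\mathcal V:\|V\|_*<\eta\}$ on which the lowest eigenvalue $E(V)$ of $\mathsf H_0+V$ is simple, and the projection $\psi(V)$ of $\psi_0$ on its eigenspace is nonzero. Both $E(V)$ and $\psi(V)\in L^2$ are real analytic on each finite-dimensional slice of $\mathcal U$. The derivative of $\psi(\cdot)$ at $0$ in the direction $V$ is $-R(V\psi_0)$.

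Interior elliptic estimates bound $|Tf|$ by finitely many $L^2$ norms of $\mathsf H_0^jf$, $j\ge 0$, on the neighborhood in fact 1. By the Hahn–Banach theorem, $Tf=\sum_j\int g_j\,\mathsf H_0^jf$ for fixed $\mathcal H^*$-valued $L^2$ functions $g_j$ supported there. If $(\mathsf H_0+V)f=Ef$ with $V\in\mathcal V$, this becomes
$$Tf=\sum_jE^j\int g_jf.\tag{8}$$
Hence $\mathcal F(V)=Q(T\psi(V))$ is real analytic on finite-dimensional slices of $\mathcal U$. These slices are convex. By (7), fact 2 and the homogeneity of $Q$, the function $\mathcal F$ vanishes on $\mathcal U\cap\mathcal V_2$.

### B.2 From pair potentials to many-body potentials

**Lemma 20.** *Let $k\ge2$. If $\mathcal F$ vanishes on $\mathcal U\cap\mathcal V_k$, then it vanishes on $\mathcal U\cap\mathcal V_{2k-1}$.*

**Proof.** Take finitely many $G_j\in\mathbb R+\mathcal V_{k-1}$, functions $a_j\in C_c^\infty(O)$, and small numbers $t_j>0$, indexed by $j=1,2,\dots$. Using local coordinates on $O$, set
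$$u_\omega=\sum_j\frac{\sqrt{2t_j}}{j\omega}\,G_j\sum_{i=1}^na_j(x_i)\sin(j\omega x_{i1}),\qquad Z=\sum_jt_jG_j^2N_{a_j^2}.$$
Then $u_\omega\in\mathcal V_k$, and $u_\omega\to0$ uniformly as $\omega\to\infty$. Up to a uniform error $O(1/\omega)$, the only nonzero components of $\nabla u_\omega$ are
$$\partial_{x_{i1}}u_\omega=\sum_j\sqrt{2t_j}\,G_ja_j(x_i)\cos(j\omega x_{i1}).$$
By the Riemann–Lebesgue lemma, $|\nabla u_\omega|^2$ converges to $Z$ weak-$*$ in $L^\infty$. For small $t_j$ and large $\omega$, both $-Z$ and $\Delta u_\omega$ lie in $\mathcal U$. By fact 3, $\mathcal F(\Delta u_\omega)=0$.

Substitute $f=e^{u_\omega}\varphi$ in the Rayleigh quotient of $\mathsf H_0+\Delta u_\omega$. This preserves antisymmetry. After integration by parts, the quotient is
$$\frac{\int e^{2u_\omega}\big(|\nabla\varphi|^2+(V_0-|\nabla u_\omega|^2)\varphi^2\big)}{\int e^{2u_\omega}\varphi^2}.$$
Testing with $\varphi=\psi(-Z)$ gives $\limsup E(\Delta u_\omega)\le E(-Z)$. The normalized minimizers $\varphi_\omega$ are therefore bounded in $H^1$. Along a subsequence they converge weakly in $H^1$ and strongly in $L^2$. Their squares converge in $L^1$, so the potential terms converge, and the gradient term is lower semicontinuous. It follows that the limit is a ground state of $\mathsf H_0-Z$ and that the energies converge. By (8) and the homogeneity of $Q$, we obtain $\mathcal F(-Z)=0$.

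This holds for all small positive $t_j$. By analyticity, $\mathcal F$ vanishes on the intersection of $\mathcal U$ with the span of the functions $G_j^2N_{a_j^2}$. By polarization, functions of the form $G^2N_{a^2}$ span all products $GG'N_{aa'}$. Every element of $C_c^\infty(O)$ is a product $aa'$, so these span $\mathcal V_{2k-1}$. ∎

### B.3 Many-body potentials move every harmonic derivative

**Lemma 21.** *The vectors $T\psi_0$ and $TR(V\psi_0)$, $V\in\mathcal V$, span $\mathcal H^*$.*

**Proof.** Suppose that $0\ne h\in\mathcal H$ annihilates all of them. Define an antisymmetric distribution $v$ on $\Omega^n$ by
$$v(f)=h(\partial)(R\operatorname{Alt}f)(p_0).$$
Since $h(\partial)\psi_0(p_0)=0$, we have
$$v\big((\mathsf H_0-E_0)f\big)=h(\partial)(\operatorname{Alt}f)(p_0).\tag{9}$$
Thus, outside the finite orbit of $p_0$, the distribution $v$ is smooth and solves $(\mathsf H_0-E_0)v=0$.

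The function $v\psi_0$ is symmetric on $O^n$, and $v(V\psi_0)=0$ for all $V\in\mathcal V$. By fact 4, $v\psi_0=0$ on $O^n$. A solution of a Schrödinger equation with smooth potential on a connected open set vanishes identically if it vanishes on a nonempty open subset (Aronszajn, 1957). So $\psi_0$ is nonzero on a dense set, and $v=0$ on $O^n$. The complement of the orbit is connected, so the same theorem shows that $v$ is supported on the orbit.

Near $p_0$, therefore, $v(f)=g(\partial)f(p_0)$ for some polynomial $g$. By (6) and (9), $g\ne0$. Let $g_{\mathrm{top}}$ be its homogeneous part of highest degree. Comparing the derivatives of highest order in (9) gives
$$-|z|^2g_{\mathrm{top}}(z)=\frac{|Y|}{n!}\,h(z).$$
But $|z|^2\in\mathcal I$, and $h$ is orthogonal to $\mathcal I$. Hence $h=0$, a contradiction. ∎

**Proof of Theorem 10(c).** Assume (7). By Lemma 20 and induction, $\mathcal F$ vanishes on all of $\mathcal U$. By Lemma 21, there is a finite-dimensional subspace of $\mathcal V$ on which the map $(a,V)\mapsto a\,T\psi(V)$, $a\in\mathbb R$, has surjective differential at $(1,0)$. Its image contains an open subset of $\mathcal H^*$, and $Q$ vanishes on that image by homogeneity. This contradicts $Q\ne0$. Hence (7) fails at every $W_0\in\mathcal W$, which proves density. ∎

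## References

N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.* 36, 1957.

G. Carleo and R. Rossi. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476, 2026.

N. Dym, J. Lu and M. Mizrachi. Bi-Lipschitz ansatz for antisymmetric functions. arXiv:2503.04263, 2025.

L. Fu. Fermi Sets: Universal and interpretable neural architectures for fermions. arXiv:2601.02508, 2026.

S. Ganguly, K. Tran and R. Sarkar. Uniform $\mathcal C^k$ approximation of $G$-invariant and antisymmetric functions, embedding dimensions, and polynomial representations. arXiv preprint, March 2024.

A. M. Garsia and J. Haglund. A proof of the $q,t$-Catalan positivity conjecture. *Discrete Math.* 256, 2002.

M. Haiman. Vanishing theorems and character formulas for the Hilbert scheme of points in the plane. *Invent. Math.* 149, 2002.

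J. Han, Y. Li, L. Lin, J. Lu, J. Zhang and L. Zhang. Universal approximation of symmetric and anti-symmetric functions. *Commun. Math. Sci.* 20, 2022.

J. Hermann, Z. Schätzle and F. Noé. Deep-neural-network solution of the electronic Schrödinger equation. *Nature Chemistry* 12, 2020.

H. Huang, J. M. Landsberg and J. Lu. Geometry of backflow transformation ansatz for quantum many-body fermionic wavefunctions. arXiv:2111.10314, 2021.

M. Hutter. On representing (anti)symmetric functions. arXiv:2007.15298, 2020.

T. Kato. *Perturbation Theory for Linear Operators.* Second edition, Springer, 1976.

J. Kim et al. Neural-network quantum states for ultra-cold Fermi gases. *Communications Physics* 7, 2024.

D. Luo and B. K. Clark. Backflow transformations via neural networks for quantum many-body wave functions. *Phys. Rev. Lett.* 122, 2019.

D. Pfau, J. S. Spencer, A. G. D. G. Matthews and W. M. C. Foulkes. Ab initio solution of the many-electron Schrödinger equation with deep neural networks. *Phys. Rev. Research* 2, 2020.

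J. Robledo Moreno, G. Carleo, A. Georges and J. Stokes. Fermionic wave functions from neural-network constrained hidden states. *Proc. Natl. Acad. Sci.* 119, 2022.

K. Uhlenbeck. Generic properties of eigenfunctions. *Amer. J. Math.* 98, 1976.

H. Weyl. *The Classical Groups.* Second edition, Princeton University Press, 1946.

H. Ye, R. Li, Y. Gu, Y. Lu, D. He and L. Wang. $\widetilde O(N^2)$ representation of general continuous anti-symmetric function. arXiv:2402.15167, 2024.

A. Zweig and J. Bruna. Towards antisymmetric neural ansatz separation. arXiv:2208.03264, 2022.
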